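\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\tr}{^\top}
\newcommand{\bth}{\bm\theta}
\newcommand{\bph}{\bm\phi}
\newcommand{\be}{\bm e}
\newcommand{\bw}{\bm w}
\newcommand{\bu}{\bm u}
\newcommand{\bx}{\bm x}
\newcommand{\bb}{\bm b}
\newcommand{\br}{\bm r}
\newcommand{\A}{\mathbf A}
\newcommand{\Cm}{\mathbf C}
\newcommand{\F}{\mathbf F}
\newcommand{\I}{\mathbf I}
\newcommand{\M}{\mathbf M}
\newcommand{\Q}{\mathbf Q}
\newcommand{\E}{\mathbb E}

\title{Span-Independent Prediction from a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Hasselt and Sutton (2015) showed that a general forward view for
multi-step prediction, which redoes all its updates whenever new data arrive,
is reproduced exactly by a temporal-difference algorithm whose cost per step
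is independent of span. We prove this equivalence in full generality from a
two-line identity and the fact that least-mean-squares updates are affine in
their targets. The same identity replaces the temporal-difference error by a
martingale difference. This leads to short proofs of convergence for the
algorithm that use no differential equations and no theorem of stochastic
approximation. For these proofs we make the original steady-state assumption
precise. When the algorithm bootstraps on its own predictions we also need a
stability condition. It holds automatically for constant $\lambda$, and a
two-state example shows that the original convergence claim is false without
it.
\end{abstract}

\section{Predictions of long span}

A prediction must wait some number of time steps before it can be checked,
and this number is called its \emph{span}. A one-week forecast that is
reissued every minute has a span of about ten thousand. The obvious way to
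learn such forecasts is to keep every observation and to revisit them all when
better targets become available. Such a procedure is a \emph{forward view}.
Its purpose is easy to understand, but its cost grows with the span. A
\emph{backward view} keeps only a few vectors and updates each of them once
per step.

The main result of \citet{vHS} is that a very general forward view, with
bootstrapping, discounting and partially trusted targets, has a backward view
that computes exactly the same weights on every step. The first online
equivalence of this kind is due to \citet{vSS}. The proofs we know
\citep{vHMS,vHS,vS16} compare successive data horizons: they work out how
every past target changes when one more observation arrives, carry these
changes through all the intervening updates, and collect the resulting sum
into a trace.

Our proof rests on two ideas, each of which is used twice. The first is to
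\emph{correct} the weights of the backward view by a multiple of the trace.
The corrected weights follow an ordinary supervised update, towards targets
that we are free to choose, plus one error term. Choosing the returns makes
the error vanish, which gives the equivalence. Choosing the expected returns
gives the error mean zero, which leads to convergence. The second idea is that
the weights are \emph{affine} in the targets. This explains why partial trust
amounts to averaging, and it reduces convergence with learned targets to
convergence with fixed ones.

\section{Outline of the paper}

Section~\ref{sec:views} defines the two views. Sections~\ref{sec:identity}
and~\ref{sec:averaging} contain the whole proof of their equivalence
(Theorem~\ref{thm:equiv}), which needs no assumptions.

In Section~\ref{sec:analysis} we turn to the two convergence theorems of
\citet{vHS}. The original arguments appeal to general results on stochastic
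approximation, on one and on two time scales \citep{KY,Borkar}, without
checking their hypotheses. One of these hypotheses is that the weights stay
bounded. For two time scales with Markov noise, general conditions for
boundedness were obtained only recently, by a long analysis of rescaled
differential equations \citep{MCLZ}. We prove boundedness and convergence
directly (Theorems~\ref{thm:fixed} and~\ref{thm:td}).

These two theorems carry hypotheses that the original statements leave out.
Section~\ref{sec:limits} shows by example that the original statements, read
literally, are false. Section~\ref{sec:discussion} closes the paper.

\section{The forward and backward views}\label{sec:views}

On each step $t$ we are given a feature vector $\bph_t\in\mathbb R^n$, a
signal $X_t$, a residual prediction $P_t$ of the signal still to come, a step
size $\alpha_t$, a discount $\gamma_t$, and two trust parameters $\lambda_t$
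and $\beta_t$. Until Section~\ref{sec:analysis} all of these are arbitrary.
With the fading matrix $\F_t\doteq\I-\alpha_t\bph_t\bph_t\tr$, the
least-mean-squares (LMS) update towards a target $V$ is
\[
\bth\;\mapsto\;\bth+\alpha_t\bph_t(V-\bph_t\tr\bth)
=\F_t\bth+\alpha_t\bph_tV\,.
\]
We write $L_h(V_0,\ldots,V_{h-1})$ for the result of starting at the initial
weights $\bth_0$ and making these updates for $t=0,\ldots,h-1$, with target
$V_t$ on step $t$. The map $L_h$ is affine.

Given data up to a horizon $h$, the forward view uses the truncated
$\lambda$-returns $Z_t^h$ and their trusted versions $\bar Z_t^h$ to compute
weights $\bth_h^h$. For $0\le t<h$,
\begin{align}
Z_t^h&\doteq X_{t+1}+\gamma_{t+1}\big((1-\lambda_{t+1})P_{t+1}
  +\lambda_{t+1}Z_{t+1}^h\big)\,, & Z_h^h&\doteq P_h\,,\label{return}\\
\bar Z_t^h&\doteq\beta_hZ_t^h+(1-\beta_h)\bar Z_t^{h-1}\,,
  & \bar Z_t^t&\doteq\bph_t\tr\bth_t^t\,,\label{trusted}\\
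\bth_h^h&\doteq L_h(\bar Z_0^h,\ldots,\bar Z_{h-1}^h)\,,
  & \bth_0^0&\doteq\bth_0\,.\label{forward}
\end{align}

The backward view keeps a dutch trace $\be_t$, online weights $\bw_t$ (written
$\tilde{\bth}_t$ by van Hasselt and Sutton) and trusted weights $\bth_t$. With
$\be_{-1}\doteq\bm0$, $\bw_0\doteq\bth_0$ and the temporal-difference (TD)
error $\delta_t\doteq X_{t+1}+\gamma_{t+1}P_{t+1}-P_t$, it is
\begin{equation}\label{backward}
\begin{aligned}
\be_t&\doteq\gamma_t\lambda_t\F_t\be_{t-1}+\alpha_t\bph_t\,,\\
\bw_{t+1}&\doteq\F_t\bw_t+\alpha_t\bph_tP_t+\be_t\delta_t\,,\\
\bth_{t+1}&\doteq(1-\beta_{t+1})\bth_t+\beta_{t+1}\bw_{t+1}\,.
\end{aligned}
\end{equation}
Multiplying by $\F_t$ takes one inner product, so each step costs $O(n)$ time
and memory whatever the span. These are the most general forward and backward
views of \citet[Section~8]{vHS}, and their others are special cases. Our goal
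is to show that $\bth_h=\bth_h^h$.

\section{Corrected weights and the emergence of the forward view}
\label{sec:identity}

Suppose that at time $t$ we are offered a second opinion $V_t$ about the
future, in place of $P_t$. The trace suggests how the weights should respond.
For any numbers $V_0,V_1,\ldots$, define the corrected weights and the
corrected error by
\begin{align*}
\bu_t&\doteq\bw_t+\gamma_t\lambda_t(V_t-P_t)\,\be_{t-1}\,,\\
D_t&\doteq X_{t+1}+\gamma_{t+1}\big((1-\lambda_{t+1})P_{t+1}
  +\lambda_{t+1}V_{t+1}\big)-V_t\,.
\end{align*}
Then $\delta_t+\gamma_{t+1}\lambda_{t+1}(V_{t+1}-P_{t+1})=(V_t-P_t)+D_t$.
Substituting first the update of $\bw$ and then the update of $\be$ gives
\begin{align}
\bu_{t+1}
&=\F_t\bw_t+\alpha_t\bph_tP_t+\be_t(V_t-P_t)+\be_tD_t\notag\\
&=\F_t\bu_t+\alpha_t\bph_tV_t+\be_tD_t\,.\label{identity}
\end{align}
So the corrected weights make an LMS update towards $V_t$, up to the term
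$\be_tD_t$.

Now fix a horizon $h$ and take $V_t\doteq Z_t^h$ for $t\le h$. The recursion
\eqref{return} says exactly that $D_t=0$ for $t<h$. The correction vanishes at
both ends: $\bu_0=\bth_0$ because $\be_{-1}=\bm0$, and $\bu_h=\bw_h$ because
$V_h=P_h$. Therefore
\begin{equation}\label{online}
\bw_h=L_h(Z_0^h,\ldots,Z_{h-1}^h)\,.
\end{equation}

\section{Mixed targets and the emergence of averaging}\label{sec:averaging}

An LMS update towards the current prediction changes nothing. Since
$\bar Z_h^h=\bph_h\tr\bth_h^h$, we may append this target to \eqref{forward}
and write $\bth_h^h=L_{h+1}(\bar Z_0^h,\ldots,\bar Z_h^h)$. Because $L_{h+1}$
is affine, \eqref{trusted} and \eqref{online} give
\begin{align*}
\bth_{h+1}^{h+1}
&=(1-\beta_{h+1})\,L_{h+1}(\bar Z_0^h,\ldots,\bar Z_h^h)
  +\beta_{h+1}\,L_{h+1}(Z_0^{h+1},\ldots,Z_h^{h+1})\\
&=(1-\beta_{h+1})\,\bth_h^h+\beta_{h+1}\bw_{h+1}\,.
\end{align*}
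This is the last line of \eqref{backward}, and both sequences start at
$\bth_0$. We have proved the main result.

\begin{theorem}[\citealp{vHS}, Section~8]\label{thm:equiv}
For all initial weights and all sequences $\bph_t$, $X_t$, $P_t$, $\alpha_t$,
$\beta_t$, $\gamma_t$ and $\lambda_t$, the backward view \eqref{backward}
computes the weights of the forward view \eqref{return}--\eqref{forward}:
$\bth_h=\bth_h^h$ for every $h$. Its online weights satisfy \eqref{online}.
\end{theorem}

The theorem covers residual predictions computed from earlier weights, such as
$P_t=\bph_t\tr\bth_{t-1}$. If the two views agree up to time $h$, they compute
the same $P_{h+1}$, and so they agree at time $h+1$.

\section{Convergence analysis}\label{sec:analysis}

Let $S_t$ be a time-homogeneous Markov chain on an arbitrary state space, with
an arbitrary initial distribution and a stationary distribution $d$. Let
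$\bph_t$, $X_t$, $\gamma_t\in[0,1]$ and $\lambda_t\in[0,1]$ be fixed bounded
measurable functions of $S_t$. We write $\E_t$ for expectation given
$S_0,\ldots,S_t$, and $\E_d$ for expectation in the steady state. The
Euclidean norm and its operator norm are $|\cdot|$, and
$\|Y\|_2\doteq(\E|Y|^2)^{1/2}$. As in the original statements,
$\Cm\doteq\E_d[\bph_t\bph_t\tr]$ is invertible. The step sizes $\alpha_t>0$
and $\beta_t\in[0,1]$ are deterministic, need not be monotone, and satisfy
\[
\textstyle\sum_t\alpha_t=\sum_t\beta_t=\infty\,,\qquad
\sum_t\alpha_t^2<\infty\,.
\]

Van Hasselt and Sutton ask that the steady state be stable, without giving a
rate, and that $\prod_{i\ge t}\gamma_i=0$ for all $t$. We use these
requirements in the following form.
\begin{itemize}
\item[(A)] For each bounded $f$, the numbers
$\psi_k\doteq\sup_t\|\E_tf(S_{t+k})-\E_df\|_2$ are summable.
\item[(B)] The numbers
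$q_k\doteq\sup_s\E[\gamma_1\cdots\gamma_k\mid S_0=s]$ decay geometrically.
\end{itemize}
For a finite chain whose distribution tends to $d$ from every start, and more
generally for a uniformly ergodic chain, this adds nothing.\footnote{The
distribution then tends to $d$ geometrically in total variation, uniformly in
the start, which gives (A). Also $\E_d\gamma_t<1$, for otherwise the
Borel--Cantelli lemma would give $\gamma_t=1$ for all large $t$. So $q_k<1$
for some $k$, and (B) follows from $q_{j+k}\le q_jq_k$.} Boundedness, which
they state only in their second theorem, is also automatic for a finite chain.
All these assumptions stand throughout this section.

We use two textbook facts about series. The convolution of a summable and a
square-summable sequence is square-summable. A series of martingale differences
$Y_t$ with $\sum_t\|Y_t\|_2^2<\infty$ converges almost surely. The
decomposition in part (b) of our first lemma goes back to \citet{Gordin}.

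\begin{lemma}\label{lem:series}
{\rm(a)} $\sum_t\|\be_t\|_2^2<\infty$, and hence $\be_t\to\bm0$ almost surely.
{\rm(b)} If $f$ is bounded and $\E_df=0$, then $\sum_t\alpha_tf(S_t)$
converges almost surely.
\end{lemma}

\begin{proof}
(a) The $\F_t$ are bounded, and $|\F_t|\le1$ from a deterministic time onward.
So $|\be_t|\le K\sum_{k\le t}\alpha_k\gamma_{k+1}\cdots\gamma_t$ for a
constant $K$. Thus $\|\be_t\|_2\le K\sum_{k\le t}\alpha_k\sqrt{q_{t-k}}$,
which is square-summable by (B).

(b) Let $H_t\doteq\sum_{k\ge0}\alpha_{t+k}\E_tf(S_{t+k})$. Then
$\|H_t\|_2\le\sum_k\alpha_{t+k}\psi_k$, which is square-summable by (A). In
particular $H_t\to0$ almost surely. In
\[
\alpha_tf(S_t)=(H_t-H_{t+1})+(H_{t+1}-\E_tH_{t+1})
\]
the first term telescopes, and the second is a martingale difference of norm
at most $\|H_{t+1}\|_2$.
\end{proof}

Our second lemma says that small disturbances are forgotten. We measure them
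against a scale $m_t$ that may grow, so we need not know in advance that the
weights are bounded. Here $o(a_t)$ means $a_t$ times a vector or matrix that
tends to zero. Absorbing noise into the tail of a convergent series, as we do
in part (b) and again below, is a classical device \citep[see][]{KY}, and
pathwise treatments of LMS include \citet{WZ} and \citet{Kouritzin}.

\begin{lemma}\label{lem:forget}
{\rm(a)} Let all eigenvalues of $\A$ have positive real part, let
$0\le\eta_t\to0$ with $\sum_t\eta_t=\infty$, and let $m_t\ge1$ be
nondecreasing. Then
\[
\bx_{t+1}=\big(\I-\eta_t\A+o(\eta_t)\big)\bx_t+o(\eta_tm_t)
\quad\text{implies}\quad\bx_t=o(m_t)\,.
\]
{\rm(b)} On almost every trajectory, for all nondecreasing $m_t\ge1$ and all
sequences $\bx_t$,
\[
\bx_{t+1}=\F_t\bx_t+o(\alpha_tm_t)\quad\text{implies}\quad\bx_t=o(m_t)\,.
\]
\end{lemma}

\begin{proof}
(a) For a small $a>0$, the spectral radius of $\I-a\A$ is below one. So in a
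suitable norm $\|\I-a\A\|\le1-2ca$ with $c>0$, and by convexity
$\|\I-\eta\A\|\le1-2c\eta$ for $0\le\eta\le a$. Fix $\epsilon>0$. For large
$t$ we have $\|\bx_{t+1}\|\le(1-c\eta_t)\|\bx_t\|+c\eta_t\epsilon m_t$, and
hence
\[
\|\bx_{t+1}\|-\epsilon m_{t+1}\le(1-c\eta_t)\big(\|\bx_t\|-\epsilon m_t\big)\,.
\]
Because $\sum_t\eta_t=\infty$, it follows that
$\limsup_t(\|\bx_t\|-\epsilon m_t)\le0$.

(b) By Lemma~\ref{lem:series}(b), almost surely
$\Q_t\doteq\I+\sum_{k\ge t}\alpha_k(\Cm-\bph_k\bph_k\tr)$ exists and tends to
$\I$. For large $t$,
\[
\Q_{t+1}\F_t
=\Q_{t+1}-\alpha_t\bph_t\bph_t\tr+o(\alpha_t)
=\Q_t-\alpha_t\Cm+o(\alpha_t)
=\big(\I-\alpha_t\Cm+o(\alpha_t)\big)\Q_t\,.
\]
Since $\Cm$ is positive definite, part (a) applies to $\Q_t\bx_t$.
\end{proof}

We begin with residual predictions that are a fixed bounded function of state.
By (B), $\sum_k\gamma_{t+1}\cdots\gamma_{t+k}$ has bounded mean given $S_t$.
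So the return $Z_t^\infty\doteq\lim_hZ_t^h$ exists almost surely, obeys the
recursion \eqref{return}, and has bounded mean given $S_t$.

\begin{theorem}[cf.\ \citealp{vHS}, Theorem~1]\label{thm:fixed}
If $P_t$ is a fixed bounded function of $S_t$, then $\bw_t$ and $\bth_t$
converge almost surely to $\bth_*\doteq\Cm^{-1}\E_d[\bph_tZ_t^\infty]$.
\end{theorem}

\begin{proof}
Take $V_t\doteq\E[Z_t^\infty\mid S_t]$ in \eqref{identity}. Then $V_t$ and
$D_t$ are bounded, $\E_tD_t=0$ by \eqref{return} and the Markov property, and
\[
\bu_{t+1}-\bth_*=\F_t(\bu_t-\bth_*)+\bm\xi_t\,,\qquad
\bm\xi_t\doteq\alpha_t\bph_t(V_t-\bph_t\tr\bth_*)+\be_tD_t\,.
\]
Both parts of $\sum_t\bm\xi_t$ converge almost surely. The first does so by
Lemma~\ref{lem:series}(b) and the definition of $\bth_*$. The second is a
series of martingale differences with square-summable norms, by
Lemma~\ref{lem:series}(a). So $\br_t\doteq\sum_{k\ge t}\bm\xi_k\to\bm0$, and
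$\bx_t\doteq\bu_t-\bth_*+\br_t$ satisfies
\[
\bx_{t+1}=\F_t\bx_t+\alpha_t\bph_t\bph_t\tr\br_t=\F_t\bx_t+o(\alpha_t)\,.
\]
Lemma~\ref{lem:forget}(b) with $m_t=1$ gives $\bu_t\to\bth_*$. Since
$\be_t\to\bm0$, also $\bw_t\to\bth_*$. Finally, $\bth_t$ is a convex
combination of $\bw_0,\ldots,\bw_t$ in which, for each fixed $k$, the total
weight of $\bw_0,\ldots,\bw_k$ is $\prod_{j=k+1}^t(1-\beta_j)\to0$. Hence
$\bth_t\to\bth_*$.
\end{proof}

We now let the algorithm bootstrap on its trusted weights. For a fixed vector
$\bth$, let $Z_t(\bth)$ be the return $Z_t^\infty$ with $P_k=\bph_k\tr\bth$
for all $k$.\footnote{The recursion displayed for $Z_t(\bth)$ in the original
theorem is misprinted. We use the one dictated by \eqref{return}.} It is
affine in $\bth$, so we can define $\M$ and $\bb$ by
\[
\M\bth+\bb\doteq\Cm^{-1}\E_d[\bph_tZ_t(\bth)]\,.
\]
A \emph{TD fixed point} is a solution of $\bth_*=\M\bth_*+\bb$. Equivalently,
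$\E_d[\bph_t(Z_t(\bth_*)-\bph_t\tr\bth_*)]=\bm0$, which says that the
mean-squared projected Bellman error is zero. The original proof takes for
granted that small steps from $\bth$ towards $\M\bth+\bb$ lead to this point.
The condition for that motion to be asymptotically stable is that
\begin{equation}\label{stable}
\text{every eigenvalue of $\M$ has real part less than one.}
\end{equation}

The proof below compares the algorithm with copies of itself in which the
trusted weights are frozen. It measures errors against the largest weights
seen so far, a device that \citet{LB} and \citet{MCLZ} also use on two time
scales. Its last paragraph adapts the non-expansion argument of \citet{TVR}.

\begin{theorem}[cf.\ \citealp{vHS}, Theorem~2]\label{thm:td}
Let $P_t\doteq\bph_t\tr\bth_{t-1}$, with $\bth_{-1}\doteq\bth_0$, and let
$\beta_t/\alpha_t\to0$. If \eqref{stable} holds, then $\bw_t$ and $\bth_t$
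converge almost surely to the unique TD fixed point $\bth_*$.
Condition~\eqref{stable} holds whenever $\lambda_t$ is constant, even if
$\gamma_t$ depends on the state.
\end{theorem}

\begin{proof}
By \eqref{stable}, $\I-\M$ is invertible, so $\bth_*$ exists and is unique.
Run \eqref{backward} on the same trajectory, from the same initial weights,
with $P_k=\bph_k\tr\bth$ for a fixed $\bth$. The traces are unchanged, and the
online weights at time $t$ are an affine function $\M_t\bth+\bb_t$.
Theorem~\ref{thm:fixed}, applied to $\bth=\bm0$ and to the $n$ unit vectors,
gives $\M_t\to\M$ and $\bb_t\to\bb$ almost surely. Fix a trajectory on which
this holds, $\be_t\to\bm0$, and Lemma~\ref{lem:forget}(b) applies.

Return to the actual run and let $m_t\doteq1+\max_{k\le t}|\bw_k|$. The trusted
weights are averages of online weights, so $|\bth_{t-1}|\le m_t$ and
\[
\bth_t-\bth_{t-1}=\beta_t(\bw_t-\bth_{t-1})=o(\alpha_tm_t)\,.
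\]
On step $t$, the actual run and the run frozen at $\bth_{t-1}$ have the same
inputs except for $P_{t+1}$. So the gap
$\bx_t\doteq\bw_t-(\M_t\bth_{t-1}+\bb_t)$ satisfies
\[
\bx_{t+1}=\F_t\bx_t
+\big(\gamma_{t+1}\be_t\bph_{t+1}\tr-\M_{t+1}\big)(\bth_t-\bth_{t-1})
=\F_t\bx_t+o(\alpha_tm_t)\,.
\]
Lemma~\ref{lem:forget}(b) gives $\bx_t=o(m_t)$, and therefore
\begin{equation}\label{track}
\bw_t-\bth_*=\M(\bth_{t-1}-\bth_*)+o(m_t)\,.
\end{equation}
The update of the trusted weights becomes
\[
\bth_t-\bth_*=\big(\I-\beta_t(\I-\M)\big)(\bth_{t-1}-\bth_*)+o(\beta_tm_t)\,.
\]
By \eqref{stable} and Lemma~\ref{lem:forget}(a), $\bth_{t-1}-\bth_*=o(m_t)$.
By \eqref{track}, also $\bw_t-\bth_*=o(m_t)$. Thus $|\bw_t|\le K+m_t/2$ for
some $K$ and all $t$, which gives $m_t\le1+K+m_t/2$. So $m_t$ is bounded, and
both errors tend to zero.

It remains to check \eqref{stable} for constant $\lambda$. If $\lambda=1$,
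then $\M$ is zero. Let $\lambda<1$, and suppose that $\M\bth=\kappa\bth$ for a
complex $\bth\ne\bm0$ with $|\kappa|\ge1$. Let $p(s)\doteq\bph(s)\tr\bth$,
which is nonzero in $L^2(d)$ because $\Cm$ is invertible. Let $v(s)$ be the
expected return from $s$ with zero signals and residual predictions $p$. By the
definition of $\M$, the orthogonal projection of $v$ onto the span of the
features in $L^2(d)$ is $\kappa p$. Also
\[
v=\Gamma\big((1-\lambda)p+\lambda v\big)\,,\qquad\text{where}\quad
(\Gamma f)(s)\doteq\E[\gamma_1f(S_1)\mid S_0=s]\,.
\]
By Jensen's inequality and stationarity, $\Gamma$ does not increase the norm
of $L^2(d)$. Hence $\|v\|\le\|p\|\le\|\kappa p\|$. A vector that is no longer
than its projection equals it, so $v=\kappa p$ and $|\kappa|=1$. Then
$|p|=|v|\le\Gamma|p|$ almost everywhere. Iterating gives
$|p|\le\Gamma^k|p|\le q_k\sup|p|\to0$, a contradiction.
\end{proof}

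\section{The limits of convergence}\label{sec:limits}

Theorem~2 of \citet{vHS} allows $\lambda_t$ to depend on the state and omits
\eqref{stable}. In that form it is false. For conventional TD($\lambda$), the
instability that a state-dependent $\lambda$ can cause was discovered by
Huizhen Yu \citep[see][]{GRS,YMS}. The following variant of her example
applies to \eqref{backward}.

Let the states be independent and uniform on $\{1,2\}$. Take one feature
$\phi(s)=s$, and let $X_t=1$, $\gamma_t=19/20$, $\lambda(1)=1$ and
$\lambda(2)=0$. The mean $v$ of $Z_t(\theta)$ is the same in both states and
solves $v=1+\frac{19}{20}(\frac12v+\theta)$. Therefore
\[
M\theta+b=\frac{\E_d[\phi_t]}{\E_d[\phi_t^2]}\,v=\frac{38\,\theta+40}{35}\,,
\]
and the unique TD fixed point is $\theta_*=-40/3$. Start at $\theta_0=0$ and
use any step sizes with $\alpha_t\le1/4$, so that $\F_t\ge0$. If the weights
before time $h$ are nonnegative, then so are $P_1,\ldots,P_h$ and all the
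targets $Z_t^h$. By \eqref{online}, so are the weights at time $h$. The
weights are thus never negative, and they converge to $\theta_*$ on no
trajectory.

On an infinite state space, the mere existence of a limiting distribution
cannot replace (A) in either convergence theorem. Let the state count down to
$0$ and then jump to an independent integer $J\ge0$ with
$\Pr(J\ge k)=(k+1)^{-4/3}$. This chain is irreducible, aperiodic and positive
recurrent. Take $\phi_t=1$, $\gamma_t=0$ and $\theta_0=0$, and let $X_t$
indicate that $S_t=0$. Then $w_{t+1}=(1-\alpha_t)w_t+\alpha_tX_{t+1}$ and
$\theta_*=d(0)>0$. Let $\alpha_t=(t+1)^{-2/3}$ and $\beta_t=(t+1)^{-7/10}$.
Almost surely the $j$th countdown ends at a time $O(j)$, and by the second
Borel--Cantelli lemma it lasts at least $j^{3/4}$ steps for infinitely many
$j$. Over each half of these countdowns the signal is zero, while the sums of
both step sizes grow without bound as $j\to\infty$. The first half drives $w_t$
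towards zero, and the second does the same for $\theta_t$. Hence
$\liminf_t\theta_t=0\ne\theta_*$.

\section{Discussion}\label{sec:discussion}

Identity \eqref{identity} gives the dutch trace a direct meaning. It is the
direction in which the weights must move when one opinion about the future is
exchanged for another. With this in hand, the online equivalence can be checked
at a single horizon, one step at a time, and no product of fading matrices has
to be written down. Averaging follows because the LMS updates are affine in
their targets.

The same two facts carry the convergence analysis, in which the trace matters
only through Lemma~\ref{lem:series}(a) and the second time scale is handled by
$n+1$ applications of the result for fixed targets. We have proved the
equivalence exactly as it was originally stated. We have proved the convergence
theorems in a corrected form, and we do not claim that (A), (B) and boundedness
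are the weakest possible assumptions on infinite state spaces. Van Hasselt and
Sutton also suggest that averaging may give convergence when
$\sum_t\alpha_t^2=\infty$. Lemma~\ref{lem:series} is not available in that
case, and we have not addressed it.

\begin{thebibliography}{99}

\bibitem[Borkar(1997)]{Borkar}
Borkar, V.~S. (1997). Stochastic approximation with two time scales.
\emph{Systems \& Control Letters} 29(5), 291--294.

\bibitem[Ghiassian et~al.(2017)]{GRS}
Ghiassian, S., Rafiee, B., and Sutton, R.~S. (2017). A first empirical study
of emphatic temporal difference learning. arXiv:1705.04185.

\bibitem[Gordin(1969)]{Gordin}
Gordin, M.~I. (1969). The central limit theorem for stationary processes.
\emph{Soviet Mathematics Doklady} 10, 1174--1176.

\bibitem[Kouritzin(1996)]{Kouritzin}
Kouritzin, M.~A. (1996). On the convergence of linear stochastic approximation
procedures. \emph{IEEE Transactions on Information Theory} 42(4), 1305--1309.

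\bibitem[Kushner and Yin(2003)]{KY}
Kushner, H.~J. and Yin, G.~G. (2003). \emph{Stochastic Approximation and
Recursive Algorithms and Applications}. Springer.

\bibitem[Lakshminarayanan and Bhatnagar(2017)]{LB}
Lakshminarayanan, C. and Bhatnagar, S. (2017). A stability criterion for two
timescale stochastic approximation schemes. \emph{Automatica} 79, 108--114.

\bibitem[Mahadevan et~al.(2026)]{MCLZ}
Mahadevan, V., Chen, C., Liu, S.~D., and Zhang, S. (2026). Convergence of
two-timescale Markovian stochastic approximations with applications in
reinforcement learning. arXiv:2605.31172.

\bibitem[Tsitsiklis and Van~Roy(1997)]{TVR}
Tsitsiklis, J.~N. and Van~Roy, B. (1997). An analysis of temporal-difference
learning with function approximation. \emph{IEEE Transactions on Automatic
Control} 42(5), 674--690.

\bibitem[van Hasselt et~al.(2014)]{vHMS}
van Hasselt, H., Mahmood, A.~R., and Sutton, R.~S. (2014). Off-policy
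TD($\lambda$) with a true online equivalence. In \emph{Uncertainty in
Artificial Intelligence}.

\bibitem[van Hasselt and Sutton(2015)]{vHS}
van Hasselt, H. and Sutton, R.~S. (2015). Learning to predict independent of
span. arXiv:1508.04582.

\bibitem[van Seijen et~al.(2016)]{vS16}
van Seijen, H., Mahmood, A.~R., Pilarski, P.~M., Machado, M.~C., and Sutton,
R.~S. (2016). True online temporal-difference learning. \emph{Journal of
Machine Learning Research} 17(145), 1--40.

\bibitem[van Seijen and Sutton(2014)]{vSS}
van Seijen, H. and Sutton, R.~S. (2014). True online TD($\lambda$). In
\emph{International Conference on Machine Learning}, 692--700.

\bibitem[Walk and Zsid\'o(1989)]{WZ}
Walk, H. and Zsid\'o, L. (1989). Convergence of the Robbins--Monro method for
linear problems in a Banach space. \emph{Journal of Mathematical Analysis and
Applications} 139(1), 152--177.

\bibitem[Yu et~al.(2017)]{YMS}
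Yu, H., Mahmood, A.~R., and Sutton, R.~S. (2017). On generalized Bellman
equations and temporal-difference learning. arXiv:1704.04463.

\end{thebibliography}

\end{document}
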